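# A Sharp Step Size Threshold for the Average Reward Estimator in Single Time Scale Actor Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-critic algorithms for the average reward criterion learn three objects: a policy, a value function, and the average reward itself. Di Castro and Meir gave the last of these its own step parameter $\Gamma_\eta$, measured relative to the actor's step. Their guarantee deteriorates as $1/\Gamma_\eta$, and later analyses also require $\Gamma_\eta$ to be large. In this paper we determine the true dependence on $\Gamma_\eta$. Let $\epsilon$ bound the gradient bias caused by the critic's linear approximation. If $\epsilon=0$ and the critic's step is a large enough constant multiple of the other steps, the gradient converges to zero for every $\Gamma_\eta>0$. If $\epsilon>0$, there is a threshold $\Gamma_c$, proportional to $\epsilon$ with an explicit and optimal constant. For a fast critic, the worst case long run mean square gradient is of order
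$$\epsilon^2+\frac{\epsilon^2}{\Gamma_\eta+\epsilon}+\sqrt{(1-\Gamma_\eta/\Gamma_c)_+}\,.$$
Below the threshold, an arbitrarily small approximation error can therefore be amplified into an error of order one. The lower bounds use twenty states, three features and one policy parameter.

## 1 Introduction

An actor-critic (AC) agent consists of an actor, which adjusts a parametrized policy, and a critic, which evaluates it. When the goal is to maximize the average reward $\eta(\theta)$, the temporal difference (TD) signal contains the unknown number $\eta(\theta)$. The agent must therefore maintain a third iterate, a running estimate $\tilde\eta$.

Di Castro and Meir (2009) let all three iterates operate on one time scale. The actor, the critic and the reward estimate use the steps $\gamma_n$, $\Gamma_w\gamma_n$ and $\Gamma_\eta\gamma_n$. For the associated ordinary differential equation (ODE) they obtained
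$$\liminf_{t\to\infty}\|\nabla\eta(\theta_t)\|\le \frac{B_1}{\Gamma_w}+\frac{B_2}{\Gamma_\eta}+B_3\,\epsilon_{\rm app},\tag{1}$$
where $\epsilon_{\rm app}$ is the critic's approximation error. Later work removed the first two terms when *both* step parameters are large.

The middle term of (1) raises a separate question: how slow may the reward estimate be? To the actor, $\tilde\eta$ is only a baseline, which suggests that its speed is immaterial. But an error in $\tilde\eta$ displaces the critic's fixed point, and reaches the actor by that route. The question also bears on the biological motivation of Di Castro and Meir, since the average reward has been associated with slowly varying dopamine levels (Niv et al., 2007).

We show that the approximation error and the lag of $\tilde\eta$, which appear as separate terms in (1), interact.

* In the $\liminf$ bound, the term $B_2/\Gamma_\eta$ can be deleted for every $\Gamma_\eta>0$.
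* A guarantee on the time average requires $\Gamma_\eta$ to be of the order of the approximation error. This may be far slower than the actor.
* Below an explicit threshold, the mean square gradient can be of order one, however fast the critic is.

Section 2 reviews earlier work, and Section 3 describes the setup. Section 4 states the results and explains their mechanism. Section 5 compares them with known bounds, and Section 6 discusses their limitations. The proofs are in the appendices.

## 2 Previous Work

### 2.1 Actor critic algorithms

Two time scale analyses place $\tilde\eta$ on the critic's fast time scale (Konda and Tsitsiklis, 2003; Bhatnagar et al., 2009; Wu et al., 2020).

For a single time scale, Chen et al. (2021) and Olshevsky and Gharesifard (2023) showed that a large constant step ratio eliminates the error due to the critic's lag. They treat discounted problems, which have no reward estimate. The closest result to ours is that of Chen and Zhao (2023). They give finite time mean square bounds for the average reward algorithm with a TD(0) critic and $\Gamma_\eta=\Gamma_w$ sufficiently large.

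Panda and Bhatnagar (2025) make the critic slower than the actor. They still require the ratio of the reward step to the actor step to exceed a problem dependent constant.

### 2.2 Reward estimation and biased gradients

For a fixed policy, average reward TD learning converges with any positive ratio between its two steps (Tsitsiklis and Van Roy, 1999). Antrobius and Zhang (2026) found unstable ratios for an off-policy tabular variant. The instability studied here is on-policy and requires a moving actor. Tadić and Doucet (2017) bound the asymptotic error of gradient search in terms of the size of the bias. Here, part of the bias is generated by the trajectory, and its size is what has to be determined.

We borrow three ideas. Subtracting a multiple of the critic's squared error from the objective follows Chen et al. (2021). Markov noise is handled by the perturbation method of Kushner and Yin (1997). The square root in our bound comes from the classical passage time through a saddle-node bottleneck (Pomeau and Manneville, 1980).

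## 3 The Problem Setup

### 3.1 The environment and the algorithm

We consider a Markov decision process with a finite state set $\mathcal X$, transitions $P(y|x,u)$ and rewards $r(x)$. The policy $\mu(u|x,\theta)$, $\theta\in\mathbb R^K$, has score $\psi=\nabla_\theta\log\mu$. It induces a transition matrix $P(\theta)$ with stationary distribution $\pi(\theta)$, and $\eta(\theta)=\pi(\theta)^\top r$.

The differential value $h(\theta)$ solves $h=r-\eta\mathbf 1+Ph$ and vanishes at a reference state $x^*$. The critic's features $\phi(x)\in\mathbb R^L$ form the rows of $\Phi$. With $\Pi=\operatorname{diag}\pi$, the approximation error is $\epsilon_{\rm app}=\sup_\theta\inf_w\|h(\theta)-\Phi w\|_{\Pi(\theta)}$.

For $0\le\lambda<1$, the algorithm of Di Castro and Meir is
$$\begin{aligned}
\tilde d_n&=r(x_n)-\tilde\eta_n+(\phi(x_{n+1})-\phi(x_n))^\top w_n,\qquad e_n=\lambda e_{n-1}+\phi(x_n),\\
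\tilde\eta_{n+1}&=\tilde\eta_n+\gamma_n\Gamma_\eta\,(r(x_n)-\tilde\eta_n),\\
w_{n+1}&=\Psi[w_n+\gamma_n\Gamma_w\tilde d_ne_n],\\
\theta_{n+1}&=\theta_n+\gamma_n\psi(x_n,u_n,\theta_n)\tilde d_n .
\end{aligned}\tag{2}$$
Here $\Psi$ projects onto the box $[-B_w,B_w]^L$, and all iterates start at zero.

### 3.2 The mean dynamics

Suppressing the argument $\theta$, define
$$M=(1-\lambda)\sum_{k\ge0}\lambda^kP^{k+1},\qquad A=\Phi^\top\Pi(M-I)\Phi,\qquad b=\Phi^\top\Pi\sum_{k\ge0}\lambda^kP^k(r-\eta\mathbf 1),$$
$$m=\Phi^\top\pi,\qquad C=\sum_{x,y}\pi(x)\nabla P(y|x,\theta)\,\phi(y)^\top,\qquad s=\eta(\theta)-\tilde\eta .$$
The ODE associated with (2) is
$$\dot\theta=Cw,\qquad \dot w=\Gamma_w\Big(Aw+b+\frac{s\,m}{1-\lambda}\Big),\qquad \dot{\tilde\eta}=\Gamma_\eta s,\tag{3}$$
with $w$ reflected at the faces of the box. The TD fixed point is $w^*=-A^{-1}b$. Given the current reward estimate, however, the critic moves toward
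$$\bar w(\theta,\tilde\eta)=w^*-\frac{s\,A^{-1}m}{1-\lambda}.$$

**Assumption 1.**

1. $|r|\le B_r$, and every matrix in the closure of $\{P(\theta)\}$ is irreducible and aperiodic.
2. The score is bounded, $P(\theta)$ has bounded first and second derivatives, and $\mathrm E_\theta[\psi\,1\{x_{n+1}=y\}\mid x_n=x]=\nabla P(y|x,\theta)$.
3. There is $b_A>0$ such that $w^\top A(\theta)w\le-b_A\|w\|^2$ for all $w$ and $\theta$.
4. The box contains $\bar w(\theta,\tilde\eta)$ whenever $|\tilde\eta|\le B_r$.

Given part 1, part 3 holds if $\Phi$ has full column rank and $\mathbf 1$ is not in its range (Tsitsiklis and Van Roy, 1999). Di Castro and Meir omit the second condition, but their analysis also needs it.

**Assumption 2.** The steps are deterministic and positive, $\sum\gamma_n=\infty$, $\sum\gamma_n^2<\infty$, and $\gamma_n\Gamma_\eta\le1$.

Both assumptions are in force throughout. The vector $\chi=(\theta,w,\tilde\eta)$ then remains in $\mathcal D=\mathbb R^K\times[-B_w,B_w]^L\times[-B_r,B_r]$. By compactness, the chains mix geometrically, uniformly in $\theta$. Hence $\pi,\eta,h,A^{-1},b$ and $\bar w$ are bounded together with their first two derivatives. The right side $\bar H(\chi)$ of (3) is bounded and Lipschitz on $\mathcal D$.

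Write (2) as $\chi_{n+1}=\Psi[\chi_n+\gamma_nH_n]$, and put $t_n=\sum_{k<n}\gamma_k$. The following standard lemma relates the algorithm to the ODE. It is proved in Appendix A.

**Lemma 1.**

1. For every bounded Lipschitz matrix function $J$ on $\mathcal D$, the series $\sum_n\gamma_nJ(\chi_n)(H_n-\bar H(\chi_n))$ converges with probability 1.
2. Fix $T$, let $\chi^n(\cdot)$ solve (3) from $\chi_n$, and set $d_n=\max\{\|\chi_k-\chi^n(t_k-t_n)\|:0\le t_k-t_n\le T\}$. Then $d_n\to0$ with probability 1, and $\mathrm E\sup_nd_n\to0$ as $\sum\gamma_n^2\to0$.

### 3.3 Performance measures

In addition to the $\liminf$ in (1), we use the long run mean square gradient. We denote by $\overline G$ and $\underline G$ the upper and lower limits, as $n\to\infty$, of
$$\frac1{t_n}\sum_{k<n}\gamma_k\|\nabla\eta(\theta_k)\|^2 .$$

## 4 A Threshold for the Step Parameter $\Gamma_\eta$

### 4.1 The errors passed from the critic to the actor

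With $z=w-\bar w$, the actor's equation in (3) becomes
$$\dot\theta=\nabla\eta(\theta)+\beta(\theta)+s\,v(\theta)+Cz,\qquad \beta=Cw^*-\nabla\eta,\qquad v=-\frac{CA^{-1}m}{1-\lambda}.\tag{4}$$
The vector $\beta$ is the bias due to function approximation. The vector $v$ is the actor's sensitivity to an error in the reward estimate. Fix $\epsilon\ge\sup\|\beta\|$ and a positive $B_v\ge\sup\|v\|$, and define
$$\Gamma_c=B_v\,\epsilon .$$

The *model constants* are $|\mathcal X|,K,L,\lambda,B_v,B_w$, the bounds in Assumption 1, a bound on the features, the mixing constants, and a lower bound on $\pi$. The letter $B$ denotes a finite constant which depends only on these and may change from line to line.

**Lemma 2.** $\sup\|\beta\|\le B\epsilon_{\rm app}$. In particular, one may take $\epsilon=B\epsilon_{\rm app}$.

The bounds below are expressed through
$$R_\kappa=\epsilon^2+\frac{\epsilon^2}{\Gamma_\eta+\epsilon}+\sqrt{\Big(1-\frac{\Gamma_\eta}{\kappa\Gamma_c}\Big)_+},$$
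with $R_\kappa=0$ when $\epsilon=0$.

### 4.2 Upper bounds

**Theorem 1.** Let $1<\kappa\le2$. There is $\Gamma_0$, depending only on $\kappa$ and the model constants, such that for every $\Gamma_\eta>0$ and $\Gamma_w\ge\Gamma_0(1+\Gamma_\eta)$ the following hold with probability 1.

1. $\liminf_n\|\nabla\eta(\theta_n)\|\le\kappa\epsilon$. If $\epsilon=0$, then $\nabla\eta(\theta_n)\to0$.
2. $\overline G\le B\,R_\kappa$, where $B$ depends only on $B_r$ and $B_v$.

The proof is in Appendix B. Its idea is easiest to see when $z=0$. Let $U=\tilde\eta-\eta\ge0$ be the amount by which the reward is overestimated. An error of size $E$ in the ascent direction can lower $\eta$ at a rate of at most $E^2/4$. Hence
$$\dot U\le\tfrac14(\epsilon+B_vU)^2-\Gamma_\eta U=\tfrac14(\epsilon-B_vU)^2+(\Gamma_c-\Gamma_\eta)U .$$
If $\Gamma_\eta\ge\Gamma_c$, the right side has a root, which $U$ cannot cross from below. If $\Gamma_\eta<\Gamma_c$, this barrier disappears. A small loss of reward then makes $\tilde\eta$ too high, which distorts the critic and can cause a larger loss.

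### 4.3 Lower bounds

Fix any $\lambda\in[0,1)$. An *$\epsilon$-instance* is a problem from the family constructed in Appendix C.1. It satisfies Assumption 1 with
$$|\mathcal X|=20,\quad L=3,\quad K=1,\quad B_r=B_v=1,\quad \beta\equiv\epsilon,\quad \epsilon_{\rm app}\le\epsilon/20 .$$
Thus $\Gamma_c=\epsilon$. Its model constants do not depend on $\epsilon$, $\Gamma_\eta$ or $\Gamma_w$. Below, $c$ and $\epsilon_0$ are positive absolute constants.

The first result uses a single instance for all $\Gamma_\eta$, and holds almost surely.

**Theorem 2.** For each $0<\epsilon\le\epsilon_0$ there is an $\epsilon$-instance such that, for every $\Gamma_\eta>0$ and all sufficiently large $\Gamma_w$, with probability 1,
$$\underline G\ge\begin{cases}c\,\epsilon^2(1+1/\Gamma_\eta),&\Gamma_\eta\ge\Gamma_c/4,\\[2pt] c/\log(1/\epsilon),&\Gamma_\eta<\Gamma_c/4,\end{cases}$$
and $\limsup_n|\nabla\eta(\theta_n)|=1/100$.

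The second result removes the logarithm and reaches the threshold.

**Theorem 3.** For each $0<\epsilon\le\epsilon_0$ and $\Gamma_\eta>0$ there is an $\epsilon$-instance such that, for all sufficiently large $\Gamma_w$,
$$\Pr\big(\underline G\ge c\,R_1\big)\to1\qquad\text{as }\ \textstyle\sum\gamma_n^2\to0 .$$

The proofs are in Appendices C and D. For $B_v=1$ and $\kappa=1+\epsilon^2$ we have $R_\kappa\le4R_1$. So, for a sufficiently fast critic, Theorems 1 and 3 agree up to absolute constants for every $\Gamma_\eta$.

The constant in $\Gamma_c$ is optimal as well. At $\Gamma_\eta=1.01\,\Gamma_c$, every instance has $\overline G=O(\epsilon)$. At $\Gamma_\eta=0.99\,\Gamma_c$, there are instances with $\underline G\ge c/10$ for arbitrarily small $\epsilon$.

## 5 A Comparison to Other Convergence Results

**The range of step parameters.** Bound (1) is informative only for large $\Gamma_\eta$, and Chen and Zhao (2023) also assume that it is large. Theorem 1 covers every $\Gamma_\eta>0$ and $\lambda<1$, and its requirement on $\Gamma_w$ stays bounded as $\Gamma_\eta\to0$. Their result has the advantage of being a finite time bound, whereas ours are asymptotic.

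**The residual error.** For $\Gamma_\eta\ge1$ we obtain the order $\epsilon^2$, as Olshevsky and Gharesifard (2023) do in the discounted case. To our knowledge, the other two regimes below are new.

| Step parameter | Worst case mean square gradient |
|---|---|
| $\Gamma_\eta\ge1$ | $\epsilon^2$ |
| $\Gamma_c\le\Gamma_\eta\le1$ | $\epsilon^2/\Gamma_\eta$ |
| $\Gamma_\eta<\Gamma_c$ | $\epsilon+\sqrt{1-\Gamma_\eta/\Gamma_c}$ |

**The type of convergence.** Di Castro and Meir asked whether the $\liminf$ in (1) can be replaced by a limit. For an exact critic, Theorem 1 shows that it can. For an inexact critic, Theorem 2 shows that it cannot even be replaced by $\limsup$, if $B_1,B_2,B_3$ depend only on the model constants. This is consistent with Tadić and Doucet (2017), whose bounds concern a fixed objective on a compact set.

## 6 Discussion and Future Work

The speed required of the reward estimate is set by the accuracy of the critic. A $\liminf$ guarantee does not detect this requirement. The instances of Theorem 3 satisfy $\liminf\|\nabla\eta\|\le\kappa\epsilon$ even when their mean square gradient is of order one.

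The lower bounds are worst case statements. The instances vary with $\epsilon$, and the value of $\Gamma_w$ beyond which the bounds apply may depend on $\epsilon$ and $\Gamma_\eta$. The actor can be taken to be a fixed additive noise policy (Appendix C.1). We do not know whether the same amplification occurs for a fixed Gibbs policy class. A finite time version of Theorem 1 is also left open.

Finally, by (4), $v$ is linear in the mean feature vector $m$. This suggests centering the features online as a way to lower the threshold.

# APPENDIX

## A Proofs of Lemmas 1 and 2

### A.1 Proof of Lemma 1

In this proof, constants may depend on $\Gamma_w,\Gamma_\eta,J$ and $T$. Let $\zeta_n=(x_n,e_n)$, and let $\mathcal F_n$ be the history up to $x_n$. The variables $e_n$ and $H_n$ are bounded, and $\mathrm E[H_n|\mathcal F_n]=H(\chi_n,\zeta_n)$, where
$$H(\chi,x,e)=\Big(\sum_y\nabla P(y|x,\theta)\phi(y)^\top w,\ \ \Gamma_we\,F(x),\ \ \Gamma_\eta(r(x)-\tilde\eta)\Big)$$
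and $F=r-\tilde\eta\mathbf 1+(P-I)\Phi w$. For the chain with $\chi$ frozen, put $\Delta_k(\chi,\zeta)=\mathrm E[H(\chi,\zeta_k)\mid\zeta_0=\zeta]-\bar H(\chi)$. For that chain,
$$\mathrm E[e_kF(x_k)]=\lambda^ke_0\,(P^kF)(x_0)+\sum_{j=1}^k\lambda^{k-j}\big[P^j(\phi\cdot P^{k-j}F)\big](x_0).$$
The matrices $P^j-\mathbf 1\pi^\top=(P-\mathbf 1\pi^\top)^j$ decay geometrically, and by the product rule so do their derivatives. The displayed expression tends to $\Phi^\top\Pi\sum_j\lambda^jP^jF=Aw+b+sm/(1-\lambda)$. It follows that $\Delta_k$ and its Lipschitz constant in $\chi$ are $O(\varrho^k)$ for some $\varrho<1$.

Define
$$\bar\gamma_n=\sum_{k\ge0}\varrho^k\gamma_{n+k},\qquad \Upsilon_n=J(\chi_n)\sum_{k\ge0}\gamma_{n+k}\Delta_k(\chi_n,\zeta_n).$$
Then $\sum\bar\gamma_n^2\le(1-\varrho)^{-2}\sum\gamma_n^2$ and $\Upsilon_n=O(\bar\gamma_n)$. Since $\chi_{n+1}-\chi_n=O(\gamma_n)$,
$$\mathrm E[\Upsilon_{n+1}|\mathcal F_n]=\Upsilon_n-\gamma_nJ(\chi_n)\Delta_0(\chi_n,\zeta_n)+O(\bar\gamma_n^2).$$
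The $n$th term of the series in part 1 is therefore the sum of $\Upsilon_n-\Upsilon_{n+1}$, a martingale difference of size $O(\bar\gamma_n)$, and a remainder $O(\bar\gamma_n^2)$. This proves part 1. By Doob's inequality, the expected supremum of the norms of the partial sums tends to zero with $\sum\gamma_n^2$.

For part 2 we use the following fact (Kruk et al., 2007). The Skorokhod map, which reflects a right continuous path with left limits into an interval, is Lipschitz in the uniform norm on every $[0,t]$. Coordinatewise, the iterates are the reflection of the step path $\chi_n+\sum_{j=n}^{k-1}\gamma_jH_j$, and $\chi^n$ is the reflection of $\chi_n+\int\bar H(\chi^n)$. Gronwall's inequality gives
$$d_n\le B\sup_{k\ge n}\Big(\gamma_k+\Big\|\sum_{j=n}^k\gamma_j(H_j-\bar H(\chi_j))\Big\|\Big).$$
Both claims follow by taking $J=I$ above. ∎

### A.2 Proof of Lemma 2

Poisson's equation gives $b=\Phi^\top\Pi(I-M)h$. Hence, for any $w$,
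$$A(w^*-w)=\Phi^\top\Pi(M-I)(h-\Phi w).$$
Taking the best approximation $w$ yields $\|\Phi w^*-h\|\le B\epsilon_{\rm app}$. Differentiating Poisson's equation and multiplying by $\pi^\top$ gives the policy gradient formula $\nabla\eta=\sum_{x,y}\pi(x)\nabla P(y|x,\theta)h(y)$. Thus $\beta=\sum_{x,y}\pi(x)\nabla P(y|x,\theta)(\Phi w^*-h)(y)$, and the claim follows. ∎

## B Proof of Theorem 1

Write $g=\|\nabla\eta(\theta)\|$.

### B.1 Removing the critic's lag

**Lemma 3.** For each $0<\tau\le1/4$ there are $N$ and $\Gamma_0$, depending only on $\tau$ and the model constants, with the following property. Let $\Gamma_w\ge\Gamma_0(1+\Gamma_\eta)$, and set
$$Z=N\|z\|^2/\Gamma_w,\qquad S=s-Z,\qquad E=\epsilon+B_v|S| .$$
Then $Z\le B_r$, $|S|\le3B_r$, and
$$\frac{d}{dt}(\eta-Z)\ge(1-\tau)g^2-gE-\tau E^2+\frac{1+\Gamma_\eta}{\tau}Z.\tag{5}$$
This holds on $\mathcal D$ for the derivative along $\bar H$, and almost everywhere along solutions of (3).

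**Proof.** The vector $z$ is bounded. Once $N$ is chosen, we may therefore take $\Gamma_0$ so large that $N/\Gamma_0\le\tau$ and $Z\le\min(\|z\|,B_r)$. Then $|s|\le|S|+\|z\|$, and (4) gives
$$\|\dot\theta-\nabla\eta\|\le E+B\|z\|,\qquad\|\dot{\bar w}\|\le B(1+\Gamma_\eta)(g+E+\|z\|),$$
with $B$ independent of $N$. Along $\bar H$ we have $\dot w=\Gamma_wAz$, so
$$\frac d{dt}(\eta-Z)\ge g^2-gE+2b_AN\|z\|^2-3B\|z\|(g+E+\|z\|).$$
Use $3B\|z\|(g+E)\le\tau g^2+\tau E^2+\frac{9B^2}{2\tau}\|z\|^2$, and choose $N$ by $2b_AN=1+3B+\frac{9B^2}{2\tau}$. The remaining term is $\|z\|^2\ge(1+\Gamma_\eta)Z/\tau$. Reflection can only decrease $\|z\|$, because $\bar w$ lies in the box. ∎

We now fix the constants. Define $\nu\in(0,1/4)$ by $\kappa^2=(1+4\nu)/(1-4\nu)$, and let $D=B_v^2(1+\frac1{4\nu})$. Apply Lemma 3 with $\tau$ so small that
$$\tau\le\min\Big(\nu,\ \frac1{3B_rD},\ \frac1{12B_rB_v^2}\Big),\qquad\frac1{1-\tau}+4\tau\le\kappa .$$
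Note that the left side of (5) equals $\dot S+\Gamma_\eta s$, and that $s=S+Z$.

### B.2 Proof of part 1

Let $a=D/\Gamma_\eta$, and consider the bounded function
$$W=e^{a\tilde\eta}(1+aS).$$
Its derivative along $\bar H$ is $ae^{a\tilde\eta}\big[\frac d{dt}(\eta-Z)+DS^2+DSZ\big]$. By (5), the bracket is at least
$$(1-\tau)g^2-g\epsilon-2\tau\epsilon^2-B_vg|S|+(D-2\tau B_v^2)S^2+(\tau^{-1}-3B_rD)Z .$$
Since $B_vg|S|\le\nu g^2+B_v^2S^2/(4\nu)$ and $g\epsilon\le(g^2+\epsilon^2)/2$, we obtain
$$\nabla W^\top\bar H\ge a\big(\tfrac12-2\nu\big)e^{a\tilde\eta}(g^2-\kappa^2\epsilon^2).$$

The gradient of $W$ is bounded and Lipschitz when $w$ and $\tilde\eta$ range over bounded sets. The projection does not decrease $W$. Hence
$$W(\chi_{n+1})\ge W(\chi_n)+\gamma_n\nabla W(\chi_n)^\top H_n-O(\gamma_n^2).$$
By Lemma 1 with $J=\nabla W^\top$, the partial sums of $\sum\gamma_ne^{a\tilde\eta_n}(g_n^2-\kappa^2\epsilon^2)$ are bounded above with probability 1. Since $\sum\gamma_n=\infty$, we get $\liminf g_n\le\kappa\epsilon$.

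If $\epsilon=0$, then $\sum\gamma_ng_n^2<\infty$. Also $|g_{n+1}-g_n|\le B\gamma_n$, so $|g_{n+1}^3-g_n^3|=O(\gamma_ng_n^2+\gamma_n^2)$ is summable. Thus $g_n$ converges, and its limit is zero. ∎

### B.3 Proof of part 2

Consider any solution of (3), and put $U=-S$. Minimizing (5) over $g$ shows that, wherever $U\ge0$,
$$\dot U\le q(U):=\frac\kappa4(\epsilon+B_vU)^2-\Gamma_\eta U=\frac\kappa4(\epsilon-B_vU)^2+(\kappa\Gamma_c-\Gamma_\eta)U.\tag{6}$$
Using $gE\le(g^2+E^2)/2$ in (5) instead, and integrating over an interval $I$, gives
$$\frac14\int_Ig^2+\frac{1+\Gamma_\eta}\tau\int_IZ\le3B_r+\int_IE^2\le3B_r+2\epsilon^2|I|+6B_rB_v^2\int_I|S|.\tag{7}$$
Since $\dot{\tilde\eta}=\Gamma_\eta s$, we also have $|\int_Is|\le2B_r/\Gamma_\eta$. Because $|S|=S+2U_+$ and $S\le s$, it follows that
$$\int_0^T|S|\le\frac{2B_r}{\Gamma_\eta}+2\int_0^TU_+.\tag{8}$$
If $U\ge0$ on $I$, then (7) and the choice of $\tau$ give $\int_IZ\le B_r/\Gamma_\eta+\frac12\epsilon^2|I|+\frac12\int_IU$. As $U=Z-s$,
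$$\int_IU\le6B_r/\Gamma_\eta+\epsilon^2|I|.\tag{9}$$

Given a level $U_*\ge0$, let $n_*$ be the number of components of $\{t\in[0,T]:U>0\}$ on which $U$ exceeds $U_*$. Each component, except possibly the first, starts at $U=0$. By (9),
$$\int_0^TU_+\le(U_*+\epsilon^2)T+6B_rn_*/\Gamma_\eta .$$
We distinguish three cases.

* **$\Gamma_\eta\ge\kappa\Gamma_c$.** Take $U_*=\kappa\epsilon^2/\Gamma_\eta$. Then $q(U_*)\le0$, so by (6) the level $U_*$ cannot be crossed from below. Hence $n_*\le1$.
* **$\Gamma_\eta=(1-\delta)\kappa\Gamma_c$ with $0<\delta\le1/2$.** Take $U_*=\epsilon/B_v$. On $[(1-\sqrt\delta)U_*,U_*]$ we have $q\le\frac54\kappa\delta\epsilon^2$. Crossing this interval upward takes time at least $4/(5\kappa\Gamma_c\sqrt\delta)\ge2/(5\Gamma_\eta\sqrt\delta)$. Hence $n_*\le1+\frac52\Gamma_\eta\sqrt\delta\,T$.
* **$\Gamma_\eta=(1-\delta)\kappa\Gamma_c$ with $\delta>1/2$.** Here simply $U_+\le3B_r\le5B_r\sqrt\delta$.

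In the first two cases, $U_*\le B\epsilon^2/(\Gamma_\eta+\epsilon)$. Substituting in (8) and (7), we find in all cases that
$$\int_0^Tg^2\le B\,(1+1/\Gamma_\eta+R_\kappa T),$$
where $B$ depends only on $B_r$ and $B_v$.

Now fix $T$ and divide the iterations into consecutive blocks, ending a block as soon as its steps sum to at least $T$. By Lemma 1, the sum of $\gamma_kg_k^2$ over a block differs by $o(1)$ from $\int_0^Tg^2$ along a solution of (3). Thus $\overline G\le BR_\kappa+B(1+1/\Gamma_\eta)/T$. Let $T\to\infty$ through the integers. ∎

## C Proof of Theorem 2

From now on $\theta$ is scalar, a prime denotes $d/d\theta$, and $\Gamma=\Gamma_\eta$. We consider smooth functions $f$ and $v$ with a common period $\ell$, satisfying
$$|f|\le1/4,\qquad|f'|\le1,\qquad|v|\le1 .$$
We require each of their derivatives to be bounded by a constant depending only on its order, and call such pairs *admissible*. The period may be arbitrarily long.

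### C.1 The family of instances

**Lemma 4.** For every admissible pair and $0<\epsilon\le1$ there is a problem with $\eta=f$, $\beta\equiv\epsilon$ and sensitivity $v$, which has all the properties of an $\epsilon$-instance listed in Section 4.3.

**Proof.** The states are $x=(i,j,k)\in\{0,1\}\times\mathbb Z_5\times\{-1,1\}$. With $\alpha_j=2\pi j/5$, let
$$\phi(x)=(i,\cos\alpha_j,\sin\alpha_j)^\top,\qquad r(x)=i-\tfrac12+\frac{\epsilon k}{40}.$$
(Dividing $\phi$ by 4 gives the normalization of Di Castro and Meir, and changes neither $\beta$ nor $v$.)

An action names the next state. Whatever the current state, the policy selects $x$ with probability
$$p(x|\theta)=\frac1{10}\Big(\frac12+(2i-1)f\Big)\Big(1+\frac{\cos\varphi}4+4\rho\sin2\varphi+k\Big(\frac{\rho\cos\varphi}2+\frac{\sin\varphi}4\Big)\Big).$$
Here $\varphi=\alpha_j-1280\,\theta$, and $\rho=\rho(\theta)\in[-\frac1{16},\frac1{16}]$ will be chosen below. Harmonics of orders 1 to 4 sum to zero over $j$. Hence $p$ is a probability distribution, $p\ge1/200$, $\mathrm Ek=0$ and $\eta=f$.

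Since $P=\mathbf 1p^\top$, we have $A=-\operatorname{Cov}(\phi)$, $b=\operatorname{Cov}(\phi,r)$ and $C=(m')^\top$. The coordinate $i$ is independent of $(j,k)$, so $A$ is block diagonal. The first feature contributes $f'$ to $Cw^*$, and $f'/(\frac12-f)$ to $(1-\lambda)v$.

Express the other two features in the frame rotated by the angle $1280\,\theta$, where they are $(\cos\varphi,\sin\varphi)$. In this frame, the corresponding blocks of $m$, $m'$, $-A$ and $b$ are
$$\begin{pmatrix}1/8\\0\end{pmatrix},\qquad\begin{pmatrix}0\\160\end{pmatrix},\qquad\Sigma=\begin{pmatrix}31/64&\rho\\\rho&1/2\end{pmatrix},\qquad\frac\epsilon{160}\,\Sigma\begin{pmatrix}0\\1\end{pmatrix}.$$
Therefore $Cw^*=f'+\epsilon$, and the sensitivity satisfies
$$(1-\lambda)v=\frac{f'}{1/2-f}-\frac{20\rho}{31/128-\rho^2}.$$
The first fraction lies in $[-4,4]$. As a function of $\rho\in[-\frac1{16},\frac1{16}]$, the second has a positive derivative and its range contains $[-5,5]$. We can thus solve for $\rho(\theta)$, and its derivatives are uniformly bounded.

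Assumption 1 holds with uniform constants for a sufficiently large fixed $B_w$. Finally, choose $x^*$ with $i=0$. Then $h=r-r(x^*)$ differs from the first feature by at most $\epsilon/20$. ∎

**Remark.** The dependence on $f$ and $v$ can be moved from the actor to the environment. Let the action be $\theta$ plus the sum of two independent Laplace variables of scale $\varsigma$. This policy has a bounded score, and its noise has characteristic function $(1+\varsigma^2t^2)^{-2}$. For a small fixed $\varsigma$, the numbers $P(y|x,u)=(1-\varsigma^2\partial_u^2)^2p(y|u)$ are transition probabilities, and they induce the same $P(\theta)$.

### C.2 Reduction to a planar system

Setting $z=0$ in (4) gives, on the cylinder $\mathcal C=(\mathbb R/\ell\mathbb Z)\times[-1,1]$,
$$\dot\theta=f'(\theta)+\epsilon+v(\theta)s,\qquad\dot{\tilde\eta}=\Gamma s,\qquad s=f(\theta)-\tilde\eta.\tag{10}$$

**Lemma 5.** Let $\mathcal N\subseteq\mathcal C$ be compact and contain $(0,0)$, and let $T,G_0>0$. Suppose that every solution of (10) starting in $\mathcal N$ satisfies $\int_0^Tf'^2dt\ge G_0T$, and lies at time $T$ in the interior of $\mathcal N$ relative to $\mathcal C$. Then, for all sufficiently large $\Gamma_w$, $\Pr(\underline G\ge G_0/2)\to1$ as $\sum\gamma_n^2\to0$. If $\mathcal N=\mathcal C$, this probability is 1 for all steps satisfying Assumption 2.

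**Proof.** Along (3) we have $\frac d{dt}\|z\|\le-b_A\Gamma_w\|z\|+B(1+\Gamma)$, so $\int_0^{T+1}\|z\|=O(1/\Gamma_w)$. By (4) and Gronwall's inequality, the $(\theta,\tilde\eta)$ component of any solution of (3) stays within $O(1/\Gamma_w)$ of the corresponding solution of (10) on $[0,T+1]$.

Use the blocks of Appendix B.3. By compactness, there is $\delta_0\in(0,1)$ with the following property. If a block starts in $\mathcal N$, has all steps below $\delta_0$, and stays within $\delta_0$ of the solution of (10), then it ends in $\mathcal N$ and its weighted mean of $f'^2$ is at least $G_0/2$.

Take $\Gamma_w$ so large that the error above is less than $\delta_0/2$. By Lemma 1 with horizon $T+1$, the event $\sup_nd_n<\delta_0/2$ has probability tending to 1. On this event, induction over the blocks proves the claim. If $\mathcal N=\mathcal C$, it suffices that $d_n\to0$. ∎

### C.3 The example

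In the rest of the paper, $B$ and $c$ are absolute constants and $\epsilon$ is small. To *pass* from one formula to another on an interval means to take their convex combination, using a fixed smooth monotone weight which is flat at both ends and has mean $1/2$.

Let $a=1/100$ and $\ell=21+0.42/\epsilon$. Define $f$ by $f(0)=0$, $f'=a$ on $[0,20]$, and $f'=-\epsilon/2$ on $[21,\ell-1]$. On $[20,21]$ and $[\ell-1,\ell]$, let $f'$ pass between these values. Then $f(\ell)=0$. Let $v$ pass from $-1$ to $1$ on $[0,1]$ and back on $[1,2]$, and let $v=-1$ on the rest of the period. The pair is admissible, and $f'+\epsilon\ge\epsilon/2$ everywhere.

**The motion is eventually forward.** By (10), the speed $\omega=\dot\theta$ satisfies $|\omega|\le2$ and
$$\dot\omega=(f''+v's+vf'-\Gamma)\,\omega+\Gamma(f'+\epsilon).\tag{11}$$
Thus the open set $\{\omega>0\}$ is forward invariant. Suppose a solution never enters it. Then $\theta$ is nonincreasing and cannot reach a zero of $v$, so it converges. Consequently $s\to0$ and $\omega\to f'+\epsilon>0$, a contradiction. By compactness of $\mathcal C$, the entry time is uniformly bounded. After entry, call a passage of $\theta$ from $0$ to $\ell$ (modulo $\ell$) a *lap*.

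**The contribution of a lap.** The condition $\omega>0$ forces $\tilde\eta<0.03$ at $\theta=1$, and $\tilde\eta>0.18$ at $\theta=20$. Since $|\dot{\tilde\eta}|\le2\Gamma$ and $\omega\le2$, the time between these points is at least $\max(9,\,0.07/\Gamma)$. Hence each lap has
$$\int f'^2dt\ge c\,(1+1/\Gamma).\tag{12}$$

**The duration of a lap when $\Gamma\ge\epsilon/4$.** We have $\frac d{dt}|s|\le|\dot f|-\Gamma|s|$, and the variation of $f$ over a lap is at most $1/2$. So $\int|s|\,dt\le2/\Gamma$ on any part of a lap. Since $\omega\ge\epsilon/2-|s|$, the lap lasts at most $2\ell/\epsilon+4/(\epsilon\Gamma)\le17/\epsilon^2$.

**The duration of a lap when $\Gamma<\epsilon/4$.** We show that it is at most $B\log(1/\epsilon)/\Gamma$. On $[20,\ell]$, where $v=-1$, the quantity $Q=\max f-\tilde\eta+\Gamma(21-\theta)$ satisfies $\dot Q=-\Gamma(f'+\epsilon)$.

* On $[0,20]$ we have $\omega\ge a-|s|$, so the time spent is at most $B/\Gamma$.
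* On $[20,21]$, concavity gives $\max f-f\le|f'|\le f'+\epsilon$. Also $s<f'+\epsilon$ and $\Gamma<f'+\epsilon$. Thus $Q\le3(f'+\epsilon)$, and $\dot Q\le-\Gamma\max(Q/3,\epsilon/2)$. But $Q>0$, because $\tilde\eta<\max f$ from $\theta=1$ onward. The time spent is therefore at most $B\log(1/\epsilon)/\Gamma$.
* On $[21,\ell-1]$, (11) gives $\dot\omega\ge\epsilon\omega/4+\Gamma\epsilon/2$. After time $1/\Gamma$ we have $\omega\ge\epsilon/2$. Since $\omega\le2$, at most $(4/\epsilon)\log(4/\epsilon)$ further time is spent.
* On $[\ell-1,\ell]$, monotonicity of $Q$ gives $\tilde\eta\ge0.18-\Gamma\ell\ge0.07>f$. Thus $\omega\ge\epsilon/2$, and the time spent is at most $2/\epsilon$.

Dividing (12) by the duration of a lap, and applying Lemma 5 with $\mathcal N=\mathcal C$ and $T$ large, gives the bounds on $\underline G$. Take $T$ large enough to contain two laps. The tracking estimate in Lemma 5 then shows that $\theta_n$ sweeps a whole period in every late block. Hence $\limsup|f'(\theta_n)|=1/100$. ∎

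## D Proof of Theorem 3

Let $N_0$ be a large absolute constant, and let $\epsilon_0$ be small in terms of $N_0$. If $\Gamma\ge\epsilon$, the claim follows from Theorem 2. Otherwise write $\Gamma=(1-\delta)\epsilon$. If $\sqrt\delta<N_0\epsilon$, then $\Gamma\ge\epsilon/4$ and $R_1\le(2+N_0)\epsilon$, so Theorem 2 again suffices.

We may therefore assume that $\sqrt\delta\ge N_0\epsilon$, in which case $R_1\le3\sqrt\delta$. We will construct an attracting cycle of (10) through $(0,0)$, on which the mean of $f'^2$ is at least $c\sqrt\delta$.

### D.1 Prescribing the cycle

We choose the cycle first, and derive $f$ from it. Suppose that $\sigma(\theta)$, $\omega(\theta)>0$ and $v(\theta)$ are smooth and periodic, and that
$$\omega=\sigma'+\frac{\Gamma\sigma}\omega+\epsilon+v\sigma,\qquad\oint\frac\sigma\omega\,d\theta=0,\qquad\sigma(0)=0.\tag{13}$$
Put $Y(\theta)=\int_0^\theta\Gamma\sigma/\omega$ and $f=\sigma+Y$. Then $\tilde\eta=Y(\theta)$ is a cycle of (10) through $(0,0)$. On it, $s=\sigma$, $dt=d\theta/\omega$ and $\dot Y=\Gamma\sigma$. We assemble the cycle from four pieces, now with $a=1/20$.

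**The ascent.** On $[-4,4]$, fix a smooth odd function $\sigma$ such that

* $0<\sigma'\le1/2$ on $[0,1)$, and $\sigma=a$ on $[1,2]$;
* $-\sigma/4\le\sigma'\le0$ on $[2,3]$, and $\sigma'=-\sigma/4$ on $[3,4]$.

Fix also a smooth, odd, nondecreasing $v_0$ which equals $1/2$ on $[1/2,4]$. Set
$$\omega=\sigma'+v_0\sigma+\epsilon,\qquad v=v_0-\Gamma/\omega .$$
The first equation of (13) holds, $\omega\ge c$, and $|v|\le1$. This piece takes time at most $B$, and $Y$ varies on it by at most $B\epsilon$. On the two plateaus, where $|\sigma|=a$, the speed is $\omega_1=a/2+\epsilon$.

**The descent.** This piece takes $\sigma$ from $\sigma(4)$ down to $-\sigma(4)$, where the next ascent begins. It passes through the bottleneck of (6). Write $\sigma=\epsilon\xi$, $\omega=\epsilon\,\Omega(\xi)$ and $v=V(\xi)$. The first equation of (13) becomes
$$\xi'=-F(\xi),\qquad F=1-\Omega+\xi\Big(V+\frac{1-\delta}\Omega\Big).$$
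For $3\le|\theta|\le4$ the ascent already has this form, with
$$\Omega_o=1+\frac{|\xi|}4,\qquad V_o=\frac{\operatorname{sgn}\xi}2-\frac{1-\delta}{\Omega_o},\qquad F=\frac{|\xi|}4 .$$
Define
$$\Omega=\begin{cases}(1-\xi)/2&\text{on }[-2,\frac14],\\ \Omega_o&\text{outside }[-3,\frac12],\end{cases}\qquad V=\begin{cases}-1&\text{on }[-4,0],\\ 1/2&\text{on }[\frac14,\frac12],\\ V_o&\text{outside }[-5,1],\end{cases}$$
and pass between neighboring formulas in the gaps. Then $\Omega\ge1/4$, $|V|\le1$, and the pieces join smoothly.

We next bound $F$ from below. On $[-4,0]$,
$$\Omega F=(\Omega-1)(|\xi|-\Omega)+\delta|\xi| .$$
The product on the right equals $(\xi+1)^2/4$ on $[-2,0]$, and is at least $1/4$ on $[-4,-2]$. On $[0,\frac14]$ we have $F\ge1-\Omega-\xi\ge3/8$. On $[-5,-4]$ and $[\frac14,1]$, direct substitution gives $F\ge|\xi|/4$. Hence
$$F\ge c\big((\xi+1)^2+\delta\big)\ \text{ on }[-5,1],\qquad F=|\xi|/4\ \text{ elsewhere}.$$
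Since $|\xi|\le a/\epsilon$, the duration of the descent and the variation of $Y$ on it satisfy
$$\int\frac{d\xi}{\epsilon F\Omega}\le\frac B{\epsilon\sqrt\delta},\qquad\Gamma\int\frac{|\xi|\,d\xi}{F\Omega}\le B\epsilon\Big(\frac1{\sqrt\delta}+\log\frac1\epsilon\Big).\tag{14}$$
By the choice of $N_0$ and $\epsilon_0$, the total variation of $Y$ on the ascent and the descent is at most $a/30$.

**The upper pause.** Let $d=\log(\omega_1/(4\Gamma))$. Let $\Lambda(\vartheta)$ be the convolution of $(d-|\vartheta|)_+$ with a fixed smooth probability density supported in $[-1,1]$. At $\theta=3/2$, insert the interval $|\vartheta|\le d+1$, and on it set
$$\sigma=a,\qquad\omega=\omega_1e^{-\Lambda},\qquad v=\frac{\omega-\epsilon}a-\frac\Gamma\omega .$$
The first equation of (13) holds, and the junctions are smooth. Since $4\Gamma\le\omega\le\omega_1$, we have $|v|\le1$.

The function $\Lambda$ differs from $(d-|\vartheta|)_+$ by at most 1. Hence the pause lasts at most $2e^{d+1}/\omega_1\le1.4/\Gamma$. Throughout the pause, $f'=a\Gamma/\omega>0$. On its central part $|\vartheta|\le1$,
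$$\omega\le30\,\Gamma,\qquad f'\ge\frac a{30},\qquad\text{and the time spent is at least }\frac1{15\,\Gamma}.\tag{15}$$
Thus $Y$ rises during the pause by an amount between $a/15$ and $1.4a$.

**The lower pause.** Prolong the plateau at $\theta=-3/2$, on which $\sigma=-a$, $\omega=\omega_1$ and $\dot Y=-a\Gamma$. Choose the added length so that the net change of $Y$ over a period is zero. By the preceding estimates, the added time is positive and at most $1.5/\Gamma$. All of (13) now holds.

**Admissibility.** The variation of $Y$ over a period is at most $3a$, so $|f|\le2.5a<1/4$. Since $\Gamma/\omega\le4$ everywhere, $|f'|\le1/2+4a<1$.

It remains to check that the derivatives of $\sigma$, $\Gamma/\omega$ and $v$ are uniformly bounded. This is immediate on the ascent and on the lower pause. On the upper pause it holds because all derivatives of $\Lambda$ are bounded. For $\xi\in[-5,1]$ it holds because $\Omega$, $V$ and $F$ have bounded derivatives in $\xi$. On the rest of the descent, $\sigma'=\pm\sigma/4$, and $1/\Omega_o$ is a logistic function of $\theta$ with rate $1/4$.

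### D.2 Stability and the mean square gradient

Near the cycle, solutions of (10) are graphs satisfying $d\tilde\eta/d\theta=\Gamma s/(f'+\epsilon+vs)$. On the cycle, the derivative of the right side with respect to $\tilde\eta$ is $-\Gamma(f'+\epsilon)/\omega^2$. The return map therefore has derivative $e^{-\Gamma I}$, where
$$I=\oint\frac{f'+\epsilon}{\omega}\,dt .$$
On the upper pause the integrand is positive, and by (15) the pause contributes at least $c/\Gamma^2$. Elsewhere the integrand equals $1-v\sigma/\omega\ge-B$, and by (14) the time spent is at most
$$\frac B\Gamma+\frac B{\epsilon\sqrt\delta}\le\frac{B(\epsilon+1/N_0)}{\Gamma^2}.$$
For large $N_0$ and small $\epsilon_0$ we obtain $I>0$, so the cycle is attracting.

By (14), (15) and $\Gamma\le\epsilon$, the mean of $f'^2$ over the cycle is at least
$$\frac{c/\Gamma}{B/\Gamma+B/(\epsilon\sqrt\delta)}\ge c'\sqrt\delta,$$
where $c'>0$ is absolute. Let $\mathcal N$ be a compact neighborhood of the cycle inside its basin of attraction. Solutions starting in $\mathcal N$ approach the cycle uniformly. The hypotheses of Lemma 5 therefore hold for large $T$ with $G_0=c'\sqrt\delta/2$, which completes the proof. ∎
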